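# Two Cascades Identify a Switched Network Unless Its Reciprocal Links Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural equation models are widely used to infer hidden, switching network topologies from the cascades that spread over them. The available guarantee ignores the model noise and asks for more than twice as many cascades as the largest in-degree. This paper shows that large degrees cease to be an obstacle once the noise is used as a source of information. Assume independent Gaussian noise of unknown variances, generic parameters, and a long observation horizon. Then two cascades identify every network in which no three nodes span five or more directed edges, in the sense that no other network with as few edges explains the data. This covers all networks without reciprocal edges and all triangle-free networks, whatever their size, hubs, or cycles. In general $\max\{2,r+1\}$ cascades suffice, where $r$ is the degeneracy of the graph of reciprocal pairs, and this bound is sharp. Random networks need two cascades below edge density $1/2$, and linearly many above it. The exact number for each network is also characterized, and knowing the topology does not lower it. Neither the number of states nor the switching sequence needs to be known.

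## I. Introduction

News items, product adoptions, and infections travel along links that an observer rarely sees. What gets recorded is the response of each node to each contagion. The links must be inferred from these cascades, even as the network moves between regimes. Every additional cascade requires its own measurements and its own profile of node susceptibilities, so it matters how many are needed.

Baingana and Giannakis [1] posed this question for a switched structural equation model (SEM), building on the static analysis in [2]. For noise-free data, they proved that all network states are identifiable from $N$ cascades on $N$ nodes, or from $2K+1$ cascades if in-degrees are at most $K$. Without noise, a dependence on $K$ is unavoidable. The equation of a node with $K$ parents has $K+1$ unknowns, and each cascade contributes one constraint, however long it is observed. A single hub can therefore force $N$ cascades.

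The model of [1] does contain noise, and that noise travels over the same links as the cascades. Its covariance alone cannot orient an edge between two nodes. The main finding here is that, for very broad classes of networks, two cascades supply everything that the covariance lacks.

Several lines of work use second-order statistics. Tensor methods [3] and backShift [4] observe one topology under several input *variance* profiles, each giving a new covariance matrix. Here a topology comes with one covariance matrix, and a cascade adds only a mean vector. From one covariance, graphs without reciprocal edges have locally identifiable weights [5], but sparsest explanations are determined only up to an equivalence class [6]. Under equal noise variances, certain cyclic graphs can be distinguished [7]. When the zero pattern is *known*, identification conditions come from instrumental variables [8], rank criteria [9], [10], and half-treks [11]. To my knowledge, no earlier result identifies unknown cyclic networks of unbounded degree from a bounded number of cascades.

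This paper makes three contributions.

1. The number of cascades is bounded by a matching parameter of the graph, which yields the two-cascade theorem (Section III).
2. A converse characterizes the exact number for each network, shows that the degeneracy bound is sharp, and locates a phase transition in random networks (Section IV).
3. For prescribed inputs, the Kruskal rank $2K+1$ of [1] is replaced by $r+2$. An explicit recovery algorithm is given for a class containing all networks of bounded in-degree (Section V).

The proofs adapt two ideas from rigidity theory: Connelly's stress matrices [12], and the degree argument of Gortler, Healy, and Thurston [13].

*Notation.* Vectors of $\mathbb R^N$ and $\mathbb R^C$ are also regarded as vectors of $\mathbb R^N\oplus\mathbb R^C$. The $e_j$ are the unit vectors of $\mathbb R^N$, and $\pi$ projects onto $\mathbb R^C$. Write $u\odot v:=uv^\top+vu^\top$ and $\langle W,H\rangle:=\operatorname{tr}(WH)$. The space $\mathrm{Sym}(U)$ consists of the symmetric matrices with range in $U$. A dot marks a tangent vector. Standard facts on semialgebraic sets are taken from [15].

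## II. Model and Problem Statement

Following [1], the $N\times C$ matrix of infection times of $C$ cascades in interval $t$ obeys

$$Y_t=A^{\sigma(t)}Y_t+B^{\sigma(t)}X+E_t,\qquad \sigma(t)\in\{1,\dots,S\}.$$

The matrix $X$, with rows $x_i^\top$, is known and does not change with $t$. Each $B^s$ is diagonal. Each $A^s$ has zero diagonal, and $a^s_{ij}\neq0$ represents an edge $j\to i$. The following is assumed.

**as1.** Given $\sigma$, the entries of all $E_t$ are independent zero-mean Gaussians. Each column of $E_t$ has the unknown diagonal covariance $\Omega^{\sigma(t)}\succ0$.

**as2.** The triples $(A^s,B^s,\Omega^s)$ are distinct, each $I-A^s$ is invertible, and each state has a limiting frequency $p_s>0$.

In a state $(A,B,\Omega)$, the mean of $Y_t$ and the covariance of each column are

$$M=(I-A)^{-1}BX,\qquad \Sigma=(I-A)^{-1}\Omega(I-A)^{-\top}.$$

A *rival* of this triple is a different triple that has the same $(M,\Sigma)$ and no more edges. Its graph is otherwise arbitrary.

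**Proposition 1.** *Under (as1) and (as2), if no state has a rival, then the sequence $\{Y_t\}_{t\ge1}$ determines $S$ and all $(A^s,B^s,\Omega^s,p_s)$ with probability one, up to relabeling.*

**Proof.** By the law of large numbers, the empirical distribution of the $Y_t$ converges to a Gaussian mixture with weights $p_s$. Its components are distinct, since otherwise one state would be a rival of another. A finite Gaussian mixture determines its distinct components and their weights [14]. Each triple is then the unique sparsest one with the moments of its component. ∎

Call a directed graph $G$ *$C$-identifiable* if, for every $\Omega$ and almost every $(A,B,X)$ with $A$ supported on $G$, there is no rival. This requirement concerns one state at a time, so different states may share edges and weights.

**Problem statement.** Find $C^\star(G)$, the least $C\ge2$ for which $G$ is $C$-identifiable.

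The case $C=1$ is excluded because $B$ can then reproduce any mean. One cascade adds nothing to the covariance.

## III. Model Identifiability

Let $P_i$ consist of node $i$ and its parents. Given a node $v$, assign distinct nodes to as many of its children as possible, where child $l$ must receive a node of $P_l\setminus P_v$. Let $\delta_G(v)$ be the number of children left unassigned. Define

$$\rho(G):=\min_{v_1,\dots,v_N}\ \max_k\ \delta_{G_k}(v_k),$$

where the minimum is over node orderings, and $G_k$ is induced by $v_k,\dots,v_N$.

**Theorem 1.** *Every directed graph satisfies $C^\star(G)\le\max\{2,\rho(G)+1\}$.*

Call two nodes a *reciprocal pair* if edges join them in both directions. Let $r$ be the degeneracy of the graph of these pairs. That is, $r$ is the least number such that, in some ordering, each node has at most $r$ later reciprocal neighbors. Call three nodes a *heavy triple* if they span at least five edges. Let $\tau$ be the largest number of heavy triples containing one reciprocal pair, with $\tau=0$ if there is none.

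**Corollary 1.** *Every directed graph satisfies*

$$C^\star(G)\le\max\{2,r+1\}\qquad\text{and}\qquad C^\star(G)\le\tau+2.$$

*In particular, two cascades identify every network without a heavy triple.*

**Proof.** A child of $v$ that is not a parent of $v$ can be assigned itself. Hence $\rho\le r$.

Next, in any induced subgraph, choose $v$ with the fewest reciprocal neighbors, say $d$. Each of them has at least $d-1$ reciprocal neighbors other than $v$, and at most $\tau$ of those are adjacent to $v$. A greedy choice thus assigns distinct non-neighbors of $v$ to at least $d-1-\tau$ of its reciprocal neighbors. Assigning the one-way children to themselves gives $\rho\le\tau+1$. ∎

For example, tournaments and reciprocal complete bipartite graphs need only two cascades. Without noise, they need at least $N/2$. The rest of this section proves Theorem 1.

### A. Certificates of identifiability

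Set $F:=\Omega^{-1/2}(I-A)$, with rows $f_i^\top$, and $D:=\Omega^{-1/2}B$, with diagonal entries $d_i$. Put $h_i:=f_i+d_ix_i\in\mathbb R^{N+C}$. Knowing $(M,\Sigma)$ is equivalent to knowing

$$\Gamma:=\sum_ih_ih_i^\top=\begin{bmatrix}\Sigma^{-1}&\Sigma^{-1}M\\ M^\top\Sigma^{-1}&M^\top\Sigma^{-1}M\end{bmatrix}.$$

Let $\theta=(F,D,X)$ vary freely, with $f_i$ supported on $P_i$. A point with $F$ invertible and all $f_{ii}\ne0$ defines a triple. For a given $X$ with nonzero rows, two points define the same triple exactly when $h_i'=\pm h_i$ for all $i$.

Rescaling the columns of $F$ preserves the existence of rivals. By Fubini's theorem, "every $\Omega$ and almost every $(A,B,X)$" therefore means the same as "almost every $\theta$."

Some sparsity requirement on rivals is unavoidable. If $C\le N-2$, every rotation fixing the columns of $DX$ changes $F$ without changing $\Gamma$.

Define the spaces

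$$L_i:=\operatorname{span}\{e_j:j\in P_i\}\oplus\mathbb Rx_i,\qquad V_i:=\operatorname{span}\{e_j:j\in P_i\}\oplus\mathbb R^C,$$

and let $U_{\mathcal I}:=\operatorname{span}\{h_l:l\in\mathcal I\}$. The derivative of $\Gamma$ with respect to $(F,D)$ is

$$J(g):=\sum_ih_i\odot g_i,\qquad g\in\prod_iL_i.$$

Call $\theta$ *regular* if $F$ and $D$ are invertible, all $x_i\neq0$, and $J$ is injective. A *stress* at $\theta$ is a symmetric matrix $W$ orthogonal to the image of $J$. Equivalently, $Wh_i\perp L_i$ for all $i$.

Let $\mathcal N$ be the vector bundle of pairs $(\theta,W)$ with $\theta$ regular and $W$ a stress. On $\mathcal N$, define

$$\lambda_i:=\pi Wh_i,\qquad R_i:=\{u\in V_i:Wu\perp V_i\},\qquad Q_i:=R_i\cap L_i.$$

A *certificate* is a point of $\mathcal N$ at which all $R_i=0$. In other words, for each $i$, the principal submatrix of $W$ indexed by $P_i$ and the $C$ input coordinates is nonsingular.

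The bundle $\mathcal N$ is the image of the rational map $(\theta,Z)\mapsto(\theta,\Pi_\theta Z)$, where $\Pi_\theta$ projects orthogonally onto the stresses. Consequently, a lower bound on the rank of a polynomial matrix that holds at one point of $\mathcal N$ holds at almost every point. The same is true on each slice $\mathcal N_F$ with $F$ fixed. This principle is used repeatedly.

Let $\beta_i$ be the linear form on $L_i$ with $\beta_i(h_i)=1$ and $\beta_i(e_j)=0$. The substitution $k_i=g_i+\beta_i(g_i)h_i$ is invertible, and it turns $J(g)$ into

$$\tilde J(k):=\sum_i\big(h_i\odot k_i-\beta_i(k_i)h_ih_i^\top\big).$$

Finally, let $\mathcal L$ be the space of symmetric $H$ with $\langle\dot W,H\rangle=0$ for every vector $(\dot\theta,\dot W)$ tangent to $\mathcal N$ at the given point.

**Lemma 1.** *The linear forms that vanish on a tangent space of $\mathcal N$ are exactly*

$$\tfrac12\langle\dot W,\tilde J(k)\rangle+\sum_ik_i^\top W\dot h_i,\qquad k\in\prod_iL_i. \tag{1}$$

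*Consequently, $\mathcal L=\tilde J(\prod_iQ_i)$.*

**Proof.** Since $\dot h_i\in d_i\dot x_i+L_i$,

$$h_i^\top W\dot h_i=d_i\lambda_i^\top\dot x_i. \tag{2}$$

The bundle $\mathcal N$ is defined by the equations $\sum_ig_i^\top Wh_i=0$, where $g_i=y_i+a_ix_i$ with constant $a_i\in\mathbb R$ and constant $y_i\in\mathbb R^N$ supported on $P_i$. The differential of such an equation is

$$\tfrac12\langle\dot W,J(g)\rangle+\sum_i\big(g_i^\top W\dot h_i+a_i\lambda_i^\top\dot x_i\big).$$

It is nonzero for $g\neq0$, because $J$ is injective. These differentials therefore make up the annihilator of the tangent space. Using (2) and $a_i=d_i\beta_i(g_i)$ gives (1).

As $\dot\theta$ varies, the $\dot h_i$ range independently over the $V_i$. Hence (1) depends on $\dot W$ alone exactly when every $k_i\in Q_i$. ∎

Call a point of $\mathcal N$ *typical* if every $\dim R_i$ takes its minimum over $\mathcal N$. Almost every point is typical.

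**Lemma 2.** *At a typical point, $\mathrm{Sym}(R_i)\subseteq\mathcal L$ and $R_i\subseteq U_{\{l:\,Q_l\neq0\}}$ for all $i$.*

**Proof.** The dimension of $R_i$ is locally constant, so any $u\in R_i$ extends to a smooth local section of $R_i$. Differentiating $u^\top Wu=0$ gives $u^\top\dot Wu=0$, since $\dot u\in V_i$. Thus $uu^\top\in\mathcal L$.

If $\phi$ is orthogonal to every $h_l$ with $Q_l\neq0$, Lemma 1 gives $\phi^\top H\phi=0$ for all $H\in\mathcal L$. Hence $\phi^\top u=0$. ∎

**Lemma 3.** *If $G$ has a certificate, then $G$ is $C$-identifiable.*

**Proof.** Suppose rivals exist on a set of positive measure. By semialgebraic selection, there is an open set of regular points on which a rival $\theta'=(F',D',X)$ depends smoothly on $\theta$. It is supported on a fixed graph $G'$ with no more edges than $G$. Primes will refer to $\theta'$ and $G'$.

Differentiating $\Gamma=\Gamma'$ with $X$ fixed gives $\operatorname{im}J\subseteq\operatorname{im}J'$. The domain of $J'$ is no larger than that of the injective map $J$. As in the dimension argument of [6], it follows that

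$$\operatorname{im}J=\operatorname{im}J'. \tag{3}$$

So every stress at $\theta$ is a stress at $\theta'$, and (2) also holds with primes.

Now let $X$ vary. By (2), the identity $\langle W,\dot\Gamma\rangle=\langle W,\dot\Gamma'\rangle$ reads

$$\sum_id_i\lambda_i^\top\dot x_i=\sum_id_i'\lambda_i'^\top\dot x_i.$$

Since $\dot X$ is arbitrary, $d_i\lambda_i=d_i'\lambda_i'$ for each $i$ separately. Differentiating $h_i^\top Wh_i=0$ and $h_i'^\top Wh_i'=0$ along $\mathcal N$ then gives

$$h_i^\top\dot Wh_i=-2d_i\lambda_i^\top\dot x_i=h_i'^\top\dot Wh_i'.$$

Hence $h_ih_i^\top-h_i'h_i'^\top\in\mathcal L$. Almost every point of $\mathcal N$ is a certificate, and there $\mathcal L=0$ by Lemma 1. Thus $h_i'=\pm h_i$ for all $i$, a contradiction. ∎

### B. Building certificates one node at a time

The induction needs one further property of $F$:

$$\text{no nonzero } c\in\mathbb R^N \text{ satisfies } \sum_lc_l\lambda_l=0 \text{ throughout } \mathcal N_F. \tag{4}$$

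Property (4) is witnessed by a nonzero $N\times N$ determinant, built from finitely many choices of $(D,X,Z)$. This determinant is rational in $F$. So if (4) holds for one $F$, it holds for almost all.

Call $G$ *rich* if it has a certificate and (4) holds for almost every $F$. The graph with no nodes is rich.

**Lemma 4.** *If $C\ge2$, $\delta_G(v)\le C-1$, and $G-v$ is rich, then $G$ is rich.*

**Proof.** A superscript "$-$" refers to $G-v$. Let $T_v$ be the span of the $e_j$ over the parents $j$ of $v$. Fix a generic $F^-$. For almost every $(\theta^-,W^-)\in\mathcal N^-_{F^-}$ and $x\in\mathbb R^C$, two facts hold.

(a) The vectors $x$ and $h_l$, for $l$ a child of $v$, are independent modulo $T_v$.

(b) The form $W^-$ is nondegenerate on $T_v\oplus\mathbb Rx$ and on each $V_l^-$.

For (a), stack these vectors as rows and delete the parent columns. Match the assigned children to their assigned columns. Match $x$ and the at most $C-1$ remaining children to input columns. The entries that are not forced to vanish vary independently, so the matrix generically has full row rank.

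For (b), $\mathcal L^-=0$ at a certificate. The stresses of $G-v$ therefore fill an open set, so their principal minors are generically nonzero. This gives (b) when $x$ is a coordinate vector, and hence for almost every $x$.

*Step 1: a regular point.* Define $\theta$ by $h_v:=e_v+x$, with $d_v=1$, leaving the other $h_l$ unchanged. Thus all edges at $v$ get weight zero.

Suppose $J(g)=0$. Let $c_l$ be the $e_v$-coordinate of $g_l$, and write $g_v=c_vh_v+y$ with $y\in T_v\oplus\mathbb Rx$. Then

$$0=J(g)e_v=2c_vh_v+y+\sum_{l\text{ child of }v}c_lh_l.$$

The $e_v$-coordinate gives $c_v=0$. By (a), $y=0$ and all $c_l=0$. Regularity of $\theta^-$ now gives $g=0$.

*Step 2: a stress with $\lambda_v\ne0$.* Extend the form $W^-$ from $e_v^\perp$ by setting $h_v^\top Wh_v=0$ and $h_v^\top Wu=w^\top u$ for $u\in e_v^\perp$. Since $e_v=h_v-x$, the extension is a stress exactly when

$$w\perp T_v\oplus\mathbb Rx,\qquad w^\top h_l=x^\top\lambda_l\quad\text{for all children } l. \tag{5}$$

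By (a), this system is solvable. The extension leaves $\lambda_l$ unchanged for $l\neq v$, and $\lambda_v=\pi w$.

If the children's vectors $f_l$ are independent modulo $T_v$, then $\pi w$ can be any vector orthogonal to $x$. Since $C\ge2$, it can be nonzero.

Otherwise, fix $c\neq0$, supported on the children and depending only on $F^-$, with $\sum c_lf_l\in T_v$. Then $u:=\sum c_lh_l$ lies in $T_v\oplus\mathbb R^C$, and (5) gives

$$\lambda_v^\top\pi u=w^\top u=x^\top\sum_lc_l\lambda_l.$$

By (4) for $G-v$, this is nonzero for almost every choice. In both cases, we obtain a stress with $\lambda_v\neq0$.

*Step 3: property (4).* Suppose $\sum c_l\lambda_l=0$ throughout $\mathcal N_F$, for the $F$ of Step 1. Since $\lambda_v\perp x$, the vector $\sum_{l\ne v}c_l\lambda_l$ is orthogonal to almost every $x$. It does not depend on $x$, so it vanishes on $\mathcal N^-_{F^-}$. Therefore $c_l=0$ for $l\neq v$, and Step 2 gives $c_v=0$.

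*Step 4: a certificate.* Let $U^-$ be the span of the $h_l$ with $l\neq v$. At the constructed point,

$$Q_v=0,\qquad R_l\cap U^-=0\quad(l\neq v). \tag{6}$$

The second statement follows from (b) and $U^-\subseteq e_v^\perp$. For the first, let $ah_v+y\in Q_v$ with $y\in T_v\oplus\mathbb Rx$. Since $Wh_v\perp L_v$, fact (b) forces $y=0$. Then $a\lambda_v=0$, so $a=0$.

The conditions (6) say that certain matrices, polynomial in $(\theta,W)$, have full column rank. They therefore hold at some typical point. There, Lemma 2 gives $R_l\subseteq U^-$, so $R_l=0$ for $l\neq v$. All $Q_l$ now vanish, and Lemma 2 gives $R_v=0$. ∎

**Proof of Theorem 1.** Take $C=\max\{2,\rho(G)+1\}$ and an ordering that attains $\rho(G)$. Apply Lemma 4 to $v_N,\dots,v_1$ in turn, and then apply Lemma 3. ∎

## IV. How Many Cascades Are Necessary

Certificates turn out to be necessary as well.

**Theorem 2.** *For $C\ge2$, the following are equivalent.*

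1. *$G$ has a certificate.*
2. *$G$ is $C$-identifiable.*
3. *For a set of $\theta$ of positive measure, there is no rival supported on $G$ itself.*

Lemma 3 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Appendix A proves 3 ⇒ 1. Thus, from two cascades on, finding the topology takes no more cascades than finding the weights of a known topology.

The theorem also yields $C^\star(G)$ in randomized polynomial time. For each $C\le\max\{2,N\}$, draw $(\theta,Z)$ at random and test whether $(\theta,\Pi_\theta Z)$ is a certificate. After denominators are cleared, the determinants involved have total degree $O(N^4)$. By the Schwartz–Zippel lemma [16], integer entries with $O(\log N)$ bits suffice.

Let $|G|$ denote the number of edges.

**Proposition 2.** *For every nonempty node set $\mathcal I$,*

$$C^\star(G)\ge|\mathcal I|-\Big|\bigcup_{i\in\mathcal I}P_i\setminus\bigcap_{i\in\mathcal I}P_i\Big|.$$

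*Moreover, $C^\star(G)\ge1+\big(|G|-\binom N2\big)/N$.*

**Proof.** Take a certificate for $C=C^\star(G)$, and denote the union and intersection by $P_\cup$ and $P_\cap$. The independent vectors $h_i$, $i\in\mathcal I$, lie in a coordinate space of dimension $|P_\cup|+C$. They satisfy $e_j^\top Wh_i=0$ for $j\in P_\cap$. These constraints are independent on that space, because $R_i=0$. Hence $|\mathcal I|\le|P_\cup|+C-|P_\cap|$.

For the second bound, regularity requires that the $|G|+2N$ parameters not outnumber the $\binom{N+1}2+NC$ moments. ∎

The complete graph on $m\ge2$ nodes therefore has $C^\star=m=r+1=\tau+2$. Both bounds of Corollary 1 are sharp for every value of $r$ and $\tau$.

Theorem 1 also reaches graphs for which $r$ and $\tau$ grow linearly. Consider a random network whose node pairs are independent. A pair is reciprocal with probability $\alpha$, and takes each of the two one-way orientations with probability $\gamma$. The edge density is $q:=\alpha+\gamma$.

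**Proposition 3.** *Fix $\alpha$ and $\gamma$, and let $N\to\infty$. With probability tending to one, $C^\star=2$ if $q<1/2$, whereas $C^\star\ge(q-\frac12-o(1))N$ if $q>1/2$.*

The proof is in Appendix B. The location of the transition does not depend on the share of reciprocal edges.

## V. Prescribed Inputs and Topology Recovery

So far, $X$ has been generic. For a prescribed $X$, recall that the Kruskal rank $\mathrm{kr}(X^\top)$ is the largest $k$ such that any $k$ rows of $X$ are independent.

**Proposition 4.** *If $\mathrm{kr}(X^\top)\ge r+2$, then for every $\Omega$ and almost every $(A,B)$ with $A$ supported on $G$, there is no rival.*

The proof is in Appendix C. Since $r\le K$, the condition $\mathrm{kr}(X^\top)\ge2K+1$ of [1] implies this hypothesis whenever $K\ge1$. Without reciprocal pairs, it is enough that the rows of $X$ be pairwise linearly independent.

The next procedure recovers a state from its moments. It uses the residuals of solved equations as instruments, an idea of Hausman and Taylor [8], but it does not need the graph.

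**Algorithm 1.** Given $(M,\Sigma,X)$ and $k$, start with $\mathcal I=\emptyset$. Repeat the following until $\mathcal I$ contains all nodes.

1. Search over $i\notin\mathcal I$ and sets $P$ of at most $k$ further nodes. Find a scalar $b$ and a vector $u$ supported on $\mathcal I\cup P\cup\{i\}$ such that
$$u_i=1,\qquad M^\top u=bx_i,\qquad u^{(l)\top}\Sigma u=0\quad(l\in\mathcal I).$$
2. Record $u^{(i)}:=u$ as row $i$ of $I-A$. Set $b_{ii}:=b$ and $\Omega_{ii}:=u^\top\Sigma u$, and add $i$ to $\mathcal I$.

**Proposition 5.** *Suppose every nonempty induced subgraph of $G$ has a node with at most $k$ parents in that subgraph, and $C\ge k+2$. For almost every $\theta$, Algorithm 1 returns $(A,B,\Omega)$ in $N^{k+O(1)}C$ arithmetic operations.*

**Proof.** Assume the rows recorded so far are correct. Some unsolved node has at most $k$ unsolved parents, and its true row solves step 1.

Conversely, write any solution as $u=F^\top c$. Since $F\Sigma F^\top=I$, we have $c_l=0$ on $\mathcal I$. The principal submatrix of $F$ on the unsolved nodes is generically invertible. The support constraint thus confines $c$ to a space of dimension at most $k+1$ that does not depend on $X$.

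The mean equation reads $X^\top(Dc-be_i)=0$. A generic $X^\top$ is injective on any finite list of spaces of dimension at most $k+2$. Hence $Dc=be_i$, and $u$ is the true row. ∎

In particular, two cascades recover every acyclic network in polynomial time.

## VI. Conclusion

In the noisy switched SEM, the number of cascades needed for identification is controlled by how reciprocal links cluster, and large degrees alone cost nothing. Two cascades suffice without heavy triples, and for typical networks of density below one half.

These guarantees trade cascades for observation time. They hold as the number of intervals grows, and they rely on noise that is independent across nodes. Finite-sample rates, and efficient recovery for all graphs covered by Theorem 1, remain open.

## Appendix A: Proof of Theorem 2

Assume that $G$ has no certificate. We show that almost every $\theta$ has a rival supported on $G$.

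If there are no regular points, then $J$ has a kernel of locally constant positive dimension at almost every $\theta$. The constant rank theorem supplies nearby rivals. So assume $\mathcal N\neq\emptyset$.

Call node $i$ *free* if $\lambda_i=0$ throughout $\mathcal N$. Note that $\lambda_i=0$ is equivalent to $h_i\in R_i$. For almost every $\theta$, there is a stress $W$ such that $(\theta,W)$ is typical and $h_i\in R_i$ only for free $i$. Fix such a pair.

For a node set $\mathcal I$, write $Q_l^{\mathcal I}:=Q_l\cap U_{\mathcal I}$ and $\mathcal L_{\mathcal I}:=\mathcal L\cap\mathrm{Sym}(U_{\mathcal I})$.

**Lemma 5.** *There is a set $\mathcal I$ such that*

- *(i) $\mathcal L_{\mathcal I}=\tilde J\big(\prod_{l\in\mathcal I}Q_l^{\mathcal I}\big)$, where components outside $\mathcal I$ are zero;*
- *(ii) $R_m\cap U_{\mathcal I}\not\subseteq L_m$ for every free $m\in\mathcal I$;*
- *(iii) $\mathcal L_{\mathcal I}\neq0$;*
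- *(iv) $\dim Q_j^{\mathcal I}\ge2$ for every free $j\in\mathcal I$.*

**Proof.** The set of all nodes satisfies (i) and (iii) by Lemmas 1 and 2, since some $R_i\ne0$.

To check (ii), let $m$ be free and choose $\xi\in\mathbb R^C\setminus\mathbb Rx_m$, which is possible because $C\ge2$. The function $\xi^\top Wh_m$ vanishes on $\mathcal N$, so its differential has the form (1). Comparing the terms in $\dot h_m$ gives $\xi-k_m\in R_m$ for some $k_m\in L_m$. This vector is not in $L_m$, and by Lemma 2 it lies in the span of the $h_l$.

Take a minimal $\mathcal I$ satisfying (i)–(iii). If (iv) fails, then $Q_j^{\mathcal I}=\mathbb Rh_j$ for some free $j\in\mathcal I$. We show that $\mathcal I':=\mathcal I\setminus\{j\}$ also satisfies (i)–(iii), contradicting minimality. Expand vectors in the basis $\{h_l\}$.

For (i), take $k\in\prod_{l\in\mathcal I}Q_l^{\mathcal I}$, so that $k_j=ch_j$. In $\tilde J(k)$, the coefficient of $h_jh_j^\top$ is $c$. For $l\ne j$, the coefficient of $h_l\odot h_j$ is the $h_j$-coordinate of $k_l$. All these coefficients vanish exactly when $k\in\prod_{l\in\mathcal I'}Q_l^{\mathcal I'}$.

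For (ii), let $m\in\mathcal I'$ be free and take $u\in(R_m\cap U_{\mathcal I})\setminus L_m$. By Lemma 2 and (i), $h_m\odot u=\tilde J(k)$ for some $k$ as above. The coefficient of $h_m\odot h_j$ shows that $u$ and $k_m$ have the same $h_j$-coordinate. Hence $u-k_m\in(R_m\cap U_{\mathcal I'})\setminus L_m$.

For (iii), the space $R_j\cap U_{\mathcal I}$ contains $h_j$ and a vector outside $L_j$. It therefore contains a nonzero $u\in U_{\mathcal I'}$, and $uu^\top\in\mathcal L_{\mathcal I'}$. ∎

Fix this $\mathcal I$. For $l\in\mathcal I$ and $k_l\in Q_l^{\mathcal I}$, define

$$h_l(k):=\mu_lh_l+k_l\in L_l.$$

Here $\mu_l=1$ if $l$ is free. Otherwise $\mu_l$ is the positive root of $\mu^2+\beta_l(k_l)\mu=1$. Set

$$\Phi(k):=\sum_{l\in\mathcal I}\big(h_l(k)h_l(k)^\top-h_lh_l^\top\big).$$

The term of a free node lies in $\mathrm{Sym}(R_l)$. The term of any other node equals

$$\mu_l\big(h_l\odot k_l-\beta_l(k_l)h_lh_l^\top\big)+k_lk_l^\top.$$

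By Lemmas 1 and 2, $\Phi$ is thus a smooth semialgebraic map from $\prod_{l\in\mathcal I}Q_l^{\mathcal I}$ to $\mathcal L_{\mathcal I}$. These spaces have the same dimension, by (i). The map has three further properties.

- **It is proper.** The trace of $\Phi(k)$ tends to infinity with $\|k\|$, since $h_l\notin Q_l$ when $l$ is not free.
- **It is not onto.** Its trace is bounded below. By (i) and (iii), some $Q_l^{\mathcal I}$ contains $u\neq0$, and all negative multiples of $uu^\top$ lie in $\mathcal L_{\mathcal I}$.
- **Its derivative at $0$ is invertible.** This derivative is $J(g)$, where $g_l=k_l$ for free $l$ and $g_l=k_l-\frac12\beta_l(k_l)h_l$ otherwise.

The sign changes $h_l(k)\mapsto-h_l(k)$ at free nodes form a finite group that preserves $\Phi$. It acts freely outside the set $\mathcal Z$ where $h_l(k)=0$ for some free $l$. By (iv) and properness, $\Phi(\mathcal Z)$ is a closed semialgebraic set of codimension at least two. Hence $\mathcal Y:=\mathcal L_{\mathcal I}\setminus\Phi(\mathcal Z)$ is open and connected. The quotient of $\Phi^{-1}(\mathcal Y)$ by the group is a manifold that maps properly to $\mathcal Y$.

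For a proper smooth map into a connected manifold of the same dimension, the number of preimages has the same parity at all regular values (cf. [13]). Here that parity is even, because some value is missed.

If $\Phi^{-1}(0)$ were only the orbit of $0$, then $0\in\mathcal Y$ would be a regular value with a single preimage in the quotient. So $\Phi(k)=0$ for some $k$ outside that orbit. Replacing $h_l$ by $h_l(k)$ for $l\in\mathcal I$ gives a point $\theta'$ supported on $G$ with the same $\Gamma$ and $X$. It is not a sign change of $\theta$, because for non-free $l$, the equality $h_l(k)=\pm h_l$ forces $k_l=0$.

It remains to check that $\theta'$ defines a triple. The matrix $F'$ is invertible, since $F'^\top F'=F^\top F$. The map $\theta\mapsto(\Gamma,X)$ is an immersion at regular points, while the image of $\bigcup_i\{f'_{ii}=0\}$ has dimension below that of the parameter space. So for almost every $\theta$, all $f'_{ii}\neq0$, and $\theta'$ is a rival. ∎

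## Appendix B: Proof of Proposition 3

For $q>1/2$, apply Proposition 2 with $|G|=(q+o(1))N^2$.

Let $q<1/2$. If $\alpha=0$, Corollary 1 applies, so assume $\alpha>0$. A pair is more likely to be nonadjacent than reciprocal, by the margin $1-2q=:2\eta>0$.

Fix a large $m$. Split about half of the nodes into blocks of size $2m$, and reveal the pairs inside the blocks. With probability tending to one, some block $\mathcal B$ induces a reciprocal complete bipartite graph with sides of size $m$. It has no heavy triple, so its value of $\rho$ is at most one.

Add the other nodes to $\mathcal B$ one at a time, starting with those outside all blocks. Suppose $v$ is added after $j$ others. To obtain $\delta(v)=0$ in the current graph, it suffices to give its reciprocal neighbors distinct parents that are not adjacent to $v$. The one-way children can then be assigned themselves.

*Case $j\le m^2$.* For large $N$, node $v$ and the $j$ earlier additions lie outside the blocks. By Hoeffding's inequality, the following holds except with probability $e^{-\Omega(m)}$. On each side of $\mathcal B$, non-neighbors of $v$ outnumber its reciprocal neighbors, and overall they do so by at least $\eta m$.

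Serve the reciprocal neighbors in $\mathcal B$ from the opposite side, and serve the others greedily. Each of the latter has at least $\eta m$ unused candidates, which are its parents independently with probability $q$. The greedy step fails with probability at most $m^2(1-q)^{\eta m}$.

*Case $j>m^2$.* Each node lies in at most $2m$ revealed pairs. Except with probability $e^{-\Omega(j)}$, non-neighbors of $v$ outnumber its reciprocal neighbors by at least $\eta j$. Serving all of them greedily fails with probability at most $(j+2m)(1-q)^{\eta j-2m}$.

The sum of these bounds over $j$ tends to zero as $m\to\infty$, uniformly in $N$. Reversing the order of addition shows that $\rho\le1$ with probability tending to one, and Theorem 1 applies. ∎

## Appendix C: Proof of Proposition 4

Number the nodes so that each has at most $r$ later reciprocal neighbors. Fix $i$. Consider the homogeneous linear system

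$$J(g)=u\odot x_i,\qquad \pi u=tx_i,\qquad u=\sum_{l>i}z_lh_l \tag{7}$$

in the unknowns $(g,z,t)$, with $z_l:=0$ for $l\le i$. We claim that it has only the zero solution for almost every $(F,D)$. This is a full-rank condition, so it suffices to treat $F=D=I$.

Write $g_l=\sum_{j\in P_l}c_{lj}e_j+a_lx_l$ and substitute $e_j=h_j-x_j$. The space $\mathbb R^{N+C}$ is the direct sum of $\operatorname{span}\{h_l\}$ and $\mathbb R^C$. Comparing components in (7) shows that $(c_{lj})$ is skew-symmetric, and hence supported on reciprocal pairs. It also gives

$$a_lx_l-\sum_jc_{lj}x_j=z_lx_i\qquad\text{for all } l. \tag{8}$$

Go through the nodes $l\neq i$ in increasing order. By induction and skew-symmetry, $c_{lj}=0$ for earlier $j\neq i$. Equation (8) then involves at most $r+2$ rows of $X$. Their independence gives $a_l=0$, $c_{lj}=0$ for $j\neq i$, and $z_l=-c_{li}$.

Thus $z$ is supported on the later reciprocal neighbors of $i$. The equation $\sum z_lx_l=tx_i$ forces $z=0$ and $t=0$. Then $c=0$ and $a_i=0$, which proves the claim. In particular, $J$ is generically injective.

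Suppose rivals exist for a set of $(F,D)$ of positive measure. The derivation of (3) kept $X$ fixed. It therefore supplies a point at which the claim holds for every $i$, and a rival with $h_i'\odot x_i\in\operatorname{im}J$ for all $i$.

Assume inductively that $h_l'=\pm h_l$ for $l<i$. Then

$$\sum_{l\ge i}h_l'h_l'^\top=\sum_{l\ge i}h_lh_l^\top.$$

So $h_i'=\sum_{l\ge i}z_lh_l$ for a unit vector $z$. Since $h_i\odot x_i\in\operatorname{im}J$, the vector $u:=h_i'-z_ih_i$ solves (7) for some $g$ and $t$. Hence $u=0$ and $h_i'=\pm h_i$. The supposed rival is the original triple, a contradiction. ∎
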